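\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\title{\Large Active self-assembly without synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the nubot model of active self-assembly, every problem in NC can be solved in polylogarithmic expected time. The proof relies on synchronization, in which one rigid-body movement carries a signal across a whole assembly. What can be done without it was left open. We call a system synchronization-free if its assembly stays connected and its movements are never blocked or observed from more than a constant number of bonds away. Such a system can still grow and shrink exponentially fast, slide its parts past each other, and close long cycles.

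For error-free computation without agitation, we determine the power of these systems up to polynomial factors. If $t$ is non-decreasing and at least logarithmic, they decide a language in expected time $t^{O(1)}$ if and only if its words have summaries that can be merged and evaluated in space $t^{O(1)}$. Thus polynomial time gives exactly PSPACE, while polylogarithmic time misses very simple problems. Palindromes need time $\Omega(\sqrt n)$, and a table look-up problem takes time $\Theta(\sqrt n)$. We also show that, with a bounded number of competing rules, growing a fully bonded $k\times k$ block from one monomer without synchronization needs time $\Omega(k)$, as if there were no movement at all.
\end{abstract}

\section{Introduction}

Movement gives a molecular assembly two abilities that a cellular automaton lacks. The assembly can change size exponentially fast, by inserting or removing material in many places at once. If it is rigid it can also signal instantly, since pushing one end of a rod moves the other end in the same step. The \emph{nubot} model of Woods, Chen, Goodfriend, Dabby, Winfree and Yin~\cite{nubots} has both abilities. The second is used through a routine called \emph{synchronization}. A long row of monomers is blocked until all of its parts are ready. It then moves, and the movement is observed along its whole length.

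Which ability makes the model a fast parallel computer? The answer matters physically, because growth by insertion is common in nature, whereas instant signalling requires perfect rigidity. Woods et al.~\cite[Section~8]{nubots} asked what can be done in the absence of synchronization. Chen, Xin and Woods~\cite{cxw} use synchronization throughout their proof that nubots decide NC in polylogarithmic expected time, and they asked for a formal account of algorithms that are composed without long-range signals.

We formalise the absence of such signals and determine the computational power that remains. Exponential growth alone gives all of PSPACE in polynomial time. But it cannot carry many bits across the input quickly, and it cannot build a solid object quickly.

\subsection{Previous work on movement, signalling and shrinking}

Nubots build lines and squares in logarithmic expected time~\cite{nubots}. Theorem~7.1 of that paper builds patterns without the synchronization routine. The phrase is informal there, and we do not claim that the construction meets our definition. Synchronization can also be implemented by random agitation~\cite{agitation}. Chin, Tsai and Chen~\cite{chin} rule out exponential line growth when state changes and working space are severely limited. We limit neither.

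The closest work to ours concerns synchronous one-dimensional cellular automata whose cells can vanish~\cite{rwd}. Modanese~\cite{modanese} simulates them by streaming algorithms and proves lower bounds by one-way communication complexity. If cells can also be inserted, polynomial time equals PSPACE~\cite{mw}. On a line, only one or two cells lie next to a cut. In our setting an arm can swing across the plane, touch a distant part of the assembly and bond to it. Most of our work goes into showing that such contacts give no shortcut.

Our summaries are an ordered version of the distributed algorithms of Feldman et al.~\cite{mud}, and we use their idea of merging two summaries by guessing inputs that produce them. We also use causal orders in the sense of Lamport~\cite{lamport}, which appear for asynchronous graph rewriting in~\cite{arrighi}, and the random pairing technique of Miller and Reif~\cite{mr}.

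\subsection{Main results}

Informally, a system has \emph{range} $r$ if it stays connected and no movement is blocked or observed from more than $r$ bonds away. It is \emph{synchronization-free} if $r$ is a constant (Definition~\ref{def:range}). The condition must hold in every reachable configuration. As in~\cite{cxw}, there is no agitation, and a decision must be correct on every trajectory and leave a single answer monomer.

A language has \emph{summaries of size} $s$ if a summary of a word can be computed in space $s$ from summaries of its two parts, however the word is split, and membership can be read from the summary in space $s$ (Definition~\ref{def:summary}).

\begin{thm}\label{thm:char}
Let $t$ be non-decreasing with $t(n)\ge 2+\log n$. A language is decided by a synchronization-free rule set in expected time $t^{O(1)}$ if and only if it has summaries of size $t^{O(1)}$. In particular, synchronization-free rule sets decide exactly $\mathrm{PSPACE}$ in polynomial expected time.
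\end{thm}

For example, regular languages and majority are decided in polylogarithmic time. The next theorem shows that the NC theorem of~\cite{cxw} fails without synchronization, even for a language in $\mathrm{AC}^0$, however many monomers are used.

\begin{thm}\label{thm:sqrt}
A synchronization-free rule set that decides palindromes takes worst-case expected time $\Omega(\sqrt n)$. For table look-up, a promise problem (Problem~\ref{prob:table}), the optimal synchronization-free expected time is $\Theta(\sqrt n)$.
\end{thm}

The same method applies to shapes. A \emph{bonded $k\times k$ block} is a $k\times k$ array of monomers in which all neighbours along the $x$ and $y$ axes are bonded.

\begin{thm}\label{thm:shapes}
Fix $r$ and $\delta$. Consider a system of range $r$ that starts from one monomer, has any number of states, and has at most $\delta$ rules with any given left-hand side.
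\begin{enumerate}
\item[(a)] The expected time until the assembly contains a bonded $k\times k$ block is $\Omega(k)$.
\item[(b)] If a state $\mathsf{done}$ occurs only in configurations of diameter at least $k$, then the expected time until it appears is $\Omega(k)$.
\end{enumerate}
\end{thm}

Some bound on $\delta$ is needed, since competing copies of a rule rescale time. Part (a) matches ordinary crystal growth. Part (b) limits composition: if one routine must announce that it has finished before the next starts, the time is at least linear in the diameter of what it builds.

\subsection{Overview of proofs and paper structure}

Section~\ref{sec:defs} gives the definitions and Section~\ref{sec:example} gives an example. In Section~\ref{sec:order} we place a partial order on the events of a trajectory, so that every compatible schedule is again a trajectory. A fast system has trajectories whose order has small height.

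Section~\ref{sec:cone} proves our main tool, the light cone lemma. Stop any such schedule at any point. Then every monomer that will still be involved in an event lies close to an event that can happen next, at a distance proportional to the height. The proof fixes a monomer and always performs the available event farthest from it. That event cannot move the other available events relative to the monomer.

For the lower bounds we postpone a few events for as long as possible. All the unfinished work must then fit in a small disc. This gives Theorem~\ref{thm:shapes} in Section~\ref{sec:shapes} and Theorem~\ref{thm:sqrt} in Section~\ref{sec:lower}. Section~\ref{sec:char} proves Theorem~\ref{thm:char}.

\subsection{Future work and open questions}

How few synchronizations suffice to decide NC in polylogarithmic time with polynomially many monomers? Can timers replace them, if errors and long-range signals are allowed with small probability? Our lower bounds use unlikely schedules, so they do not cover that case. They also do not cover disconnected assemblies, or blocking between monomers that are close in the plane but many bonds apart. Finally, which shapes can be built in polylogarithmic time without synchronization?

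\section{The nubot model and other definitions}\label{sec:defs}

We recall the model from~\cite[Section~2]{cxw}. The triangular grid has unit directions $\pm\vec x$, $\pm\vec y$ and $\pm\vec w$, where $\vec w=\vec y-\vec x$. A \emph{configuration} is a finite set of monomers on distinct sites, taken up to translation. Each monomer has a state, and neighbours may share a rigid or flexible bond. A rule $(s_1,s_2,b,\vec u)\to(s_1',s_2',b',\vec u')$ rewrites two neighbouring sites, at most one of which is initially empty. The one or two monomers it is applied to are its \emph{actors}. We call an application a \emph{probe} if it requires an empty site. Every creation of a monomer is a probe.

An application is a \emph{move} if $\vec u'\neq\vec u$. Either actor may be the arm, which is translated by one unit together with everything it pushes or pulls. The move is blocked if this would also translate the other actor. Each possible rule application happens at rate~1.

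Distance means grid distance unless we say \emph{bond distance}, which is the length of a shortest path of bonds. The \emph{bond graph} of a configuration has the monomers as vertices, labelled by their states, and the bonds as edges, labelled by their types and directions. A connected bond graph determines the configuration.

\subsection{Synchronization-free systems}

Fix $r\ge1$. The \emph{scope} of a rule application is the sub-configuration on the monomers within bond distance $r$ of an actor. Two neighbouring monomers \emph{interact} if the left-hand side of some rule matches their two sites, or would match if one of the two were removed.

\begin{definition}[Range]\label{def:range}
A system has range $r$ if the following hold in every reachable configuration.
\begin{enumerate}
\item[(R1)] The bond graph is nonempty and connected.
\item[(R2)] A move whose left-hand side matches is applicable if and only if it is applicable to its scope in isolation. It then changes its scope as it would in isolation, and every bond with an end outside the scope keeps its direction.
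\item[(R3)] If two monomers outside the scope of a move interact before or after it, then the move does not change their relative position.
\end{enumerate}
A rule set is synchronization-free if it has some fixed range $r$ on all of its inputs.
\end{definition}

Synchronization violates (R2) while its row is blocked, and violates (R3) when the row moves. The definition does not limit how many monomers a move carries. Parts may slide along each other if no rule notices. Two neighbours may react, and bond, however large their bond distance is. In particular, every connected system without moves has range~1.

\subsection{Decision problems and summaries}

An input is a nonempty word, given as a rigidly bonded horizontal line of monomers. As in~\cite{cxw}, a rule set \emph{decides} $L$ if it always ends with a single monomer, in state $\mathsf{accept}$ if the input is in $L$ and $\mathsf{reject}$ otherwise. Hence two inputs that can reach a common configuration have the same answer. The running time is the largest expected time to reach the answer over inputs of length $n$.

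\begin{definition}[Summaries]\label{def:summary}
Let $\sigma_0,\sigma_1$ be strings and let $\mathrm{Merge}$ and $\mathrm{Answer}$ be Turing machines. Call $\sigma_b$ a summary of the one-letter word $b$. If $\alpha,\beta$ are summaries of $v,w$, call $\mathrm{Merge}(\alpha,\beta)$ a summary of $vw$. A language $L$ has summaries of size $s$ if these can be chosen so that each such $\mathrm{Merge}$ halts within space $s(|vw|)$, including its output, and $\mathrm{Answer}$ decides whether $w\in L$ from any summary of $w$ within space $s(|w|)$.
\end{definition}

\section{Example: insertion and deletion without synchronization}\label{sec:example}

A \emph{column} is a grid line in direction $\vec y$. Our constructions use a \emph{spine}, which is a rigidly bonded chain of monomers called \emph{cells}, one in each of a run of consecutive columns. A cell may have a helper monomer directly above it, and a \emph{tooth}, which is a line of monomers hanging below it in its column.

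A cell $P$ at $(0,0)$ inserts a cell between itself and the next cell $Q$ at $(1,0)$ as follows.
\begin{enumerate}
\item $P$ creates a helper $H$ at $(0,1)$, bonded to $P$.
\item $H$ bonds to $Q$, and then $P$ drops its bond to $Q$.
\item A move turns the bond $PH$ from $\vec y$ to $\vec x$. Now $H$ is at $(1,0)$ and $Q$ is at $(2,-1)$.
\item A move turns the bond $HQ$ from $-\vec w$ to $\vec x$. Now $Q$ is at $(2,0)$.
\end{enumerate}
The states of $P$ and $H$ keep these steps in order, and the state of $Q$ is irrelevant and unchanged. Run backwards, the routine deletes a cell $H$ that has no tooth. Many copies may run at once, provided that no monomer plays $P$ or $H$ in two of them.

\begin{lem}\label{lem:spine}
Suppose a system on a spine uses moves, and rules on unbonded pairs, only in these routines. Suppose each site it probes is empty or holds a monomer bonded to the actor. Then it has range~2.
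\end{lem}

\begin{proof}
The assembly stays connected. Each move turns the only bond between a left part and a right part. Before and after the move these parts occupy different columns, except that $H$ may occupy the otherwise empty site above $P$. So the move is never blocked, in isolation or otherwise, and it turns no other bond. This gives (R2). Interacting monomers are joined by a path of at most two bonds. A move that changes their relative position turns one of these bonds, and so has both monomers in its scope. This gives (R3).
\end{proof}

We time our constructions with the following variant of a lemma from~\cite{nubots}.

\begin{lem}\label{lem:time}
Suppose a computation consists of $N$ actions. Each waits for at most $c=O(1)$ specified actions and then stays possible, at rate at least~1, until it happens. If no chain of waiting has more than $D$ actions, then the expected completion time is $O(D+\log N)$.
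\end{lem}

\begin{proof}
The completion time is the largest total delay along one of at most $Nc^D$ maximal chains. Each total is dominated by a sum of $D$ independent rate-1 exponentials, so it exceeds $\tau$ with probability at most $2^De^{-\tau/2}$. Take a union bound and integrate.
\end{proof}

We call $D$ the \emph{depth} of the computation.

\section{Rescheduling a trajectory}\label{sec:order}

Fix a system of range $r$. Give the monomers names, with a fresh name for each one created. An \emph{event} $e$ records a rule application: its rule, actors and arm, its scope $S^-(e)$, and the configuration $S^+(e)$ into which it turns that scope. Both have diameter at most $2r+2$. Let $S(e)$ be the set of monomers in either. We write $Ce$ for the result of applying $e$ to $C$.

An event $e$ is \emph{ready} in a reachable configuration if its actors are present and their scope is $S^-(e)$. By (R2), a ready event is applicable unless it is a probe whose site is occupied. Applying it replaces $S^-(e)$ by $S^+(e)$ in the bond graph. Replacements with disjoint scopes commute.

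We also use two kinds of dummy event. Each changes nothing, has one monomer as its scope, and is applicable whenever that monomer is present. Every trajectory begins with a \emph{release} of each initial monomer. In Section~\ref{sec:shapes} it also ends with a \emph{retirement} of each final monomer.

\begin{lem}\label{lem:outside}
Let $C$ and $C'$ be reachable and let $f$ be ready in $C$. Suppose that replacing $S^-(f)$ by $S^+(f)$ in the bond graph of $C$ gives that of $C'$.
\begin{enumerate}
\item[(i)] Monomers outside $S(f)$ keep their states, bonds and bond directions.
\item[(ii)] If two monomers outside $S(f)$ interact in $C$ or in $C'$, then they interact in both, with the same relative position.
\item[(iii)] An event $e$ with $S(e)\cap S(f)=\emptyset$ is ready in $C$ if and only if it is ready in $C'$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is immediate. If $f$ is a move then it is applicable, so $C'=Cf$ and (ii) follows from (R3). A probe that deletes its actor and creates another monomer leaves that monomer unbonded, so by (R1) nothing lies outside $S(f)$. Any other replacement turns no bond, and either only adds or only removes monomers and bonds. Both graphs are connected, so all relative positions are kept. This proves (ii).

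For (iii), the monomers within $r$ bonds of an actor of $e$ form the same connected bond graph in $C$ and $C'$, by (i). If there are two actors then they interact, so they keep their relative position by (ii).
\end{proof}

In a partial order, let $\dn e$ and $\up e$ be the sets of events at most $e$ and at least $e$. An \emph{ideal} is a downward closed set. An event is \emph{enabled} at an ideal $I$ if it is minimal outside $I$. A \emph{child} of $a$ is an event $h>a$ with nothing strictly between them. The \emph{height} is the largest size of a chain.

It is not enough to order events whose scopes meet. Two arms may use the same site at different times without sharing a monomer, and a new schedule could make them conflict. The next lemma adds relations that prevent this, and shows that they only link events that are close in every schedule.

\begin{lem}[Causal order]\label{lem:order}
There is $R=O(r)$ such that the events of any finite trajectory have a partial order, consistent with the trajectory, with these properties.
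\begin{enumerate}
\item[(P1)] If $S(e)$ meets $S(f)$ then $e$ and $f$ are comparable.
\item[(P2)] The events of an ideal $I$ can be applied in any compatible order. The result $C(I)$ depends only on $I$.
\item[(P3)] If $a$ is maximal in $I$, $h$ is enabled at $I$, and $a<h$, then $S^+(a)\cup S^-(h)$ has diameter at most $R$ in $C(I)$.
\end{enumerate}
The order on a prefix of the trajectory does not depend on later events.
\end{lem}

\begin{proof}
\textbf{Construction.} We add the events in trajectory order. Let $P$ be the set of events before $f$, and let $Q_0(f)$ be the ideal generated by those whose scopes meet $S(f)$. Call an ideal $Q\supseteq Q_0(f)$ \emph{safe} if, for every ideal $I$ with $Q\subseteq I\subseteq P$,
\begin{itemize}
\item $f$ is applicable in $C(I)$, and
\item every event of $P$ enabled at $I$ is applicable in $C(I)f$.
\end{itemize}
The ideal $P$ is safe. Choose an inclusion-minimal safe ideal $Q(f)$ by a fixed rule, and put $f$ above exactly the events of $Q(f)$. This maintains (P1). Set $C(I+f)=C(I)f$. If $e\in P$ is enabled at $I\supseteq Q(f)$, then safety lets us apply $e$ and $f$ in either order. Their scopes are disjoint, so the results agree. This maintains (P2).

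\textbf{Proof of (P3).} Here $a$ is maximal in $Q=Q(h)$. The claim is clear if $S(a)$ meets $S(h)$, so assume that it does not. Then $Q-a$ is an ideal containing $Q_0(h)$. Let $\mathcal J$ be the family of ideals of the whole order that contain $Q-a$ but not $a$. It includes $I-a$. Any member can be reduced to $Q-a$, within $\mathcal J$, by removing one event at a time. The removed events are incomparable with $a$ and $h$, so their scopes avoid $S(a)\cup S(h)$. For $J\in\mathcal J$, the event $h$ is applicable in $C(J+a)$, and hence ready in $C(J)$.

\emph{Case 1: $h$ is not applicable in $C(J)$ for some $J\in\mathcal J$.} Then $h$ is a probe, with actor $u$, whose site holds a monomer $z$ in $C(J)$. So $u$ and $z$ interact. The site is empty in $C(J+a)$, so $z\in S(a)$ by Lemma~\ref{lem:outside}(ii). Applying the same lemma along the removals above, $u$ and $z$ are neighbours in $C(J')$ for every $J'\in\mathcal J$.

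\emph{Case 2: $h$ is applicable in $C(J)$ for every $J\in\mathcal J$.} Since $Q-a$ is not safe, there are $J\in\mathcal J$ and an event $e$ enabled at $J$, all preceding $h$ in the trajectory, such that $e$ is not applicable in $C(J)h$. As $e\notin Q_0(h)$, its scope avoids $S(h)$ and it is ready in $C(J)h$. So $e$ is a probe, with actor $u$, whose site holds a monomer $z$ there. The site is empty in $C(J)$, so $z\in S(h)$.

Suppose $e\ne a$. Then $e$ and $a$ are incomparable, so neither $u$ nor $z$ is in $S(a)$. Lemma~\ref{lem:outside}, applied to $a$ and the configurations $C(J)h$ and $C(J+a)h$, shows that $z$ still holds the site in $C(J+a)h$. This contradicts the safety of $Q$. Hence $e=a$ and $u\in S(a)$. All the configurations $C(J')h$ with $J'\in\mathcal J$ are reachable, so Lemma~\ref{lem:outside} again shows that $u$ and $z$ are neighbours in each of them.

So a monomer of $S(a)$ neighbours a monomer of $S(h)$ in $C(I-a)$ or in $C(I-a)h$. Scopes have diameter $O(r)$, and one event changes distances by at most~1. This gives (P3).
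\end{proof}

We take $R\ge 2r+2$. Note that every event lies above some release.

\begin{lem}[Height]\label{lem:height}
Every event has at most $K=O(r^2)$ children. Suppose the system starts with $n$ monomers, has at most $\delta$ rules per left-hand side, and reaches a given set of configurations in expected time at most $t$. Then some trajectory to that set has height $O(\delta r^2t+\log n+1)$.
\end{lem}

\begin{proof}
Let $I$ be the ideal of events that are not strictly above $a$. All children of $a$ are enabled at $I$. Their scopes are disjoint and, by (P3), lie within distance $R$ of $S^+(a)$ in $C(I)$. So there are $O(r^2)$ of them.

Now build the order as the Markov process runs. At any moment, consider the rule applications that would become children of $a$ if they happened next. By Lemma~\ref{lem:order}, all of them are applicable in the same configuration $C(I)$, within distance $R$ of $S^+(a)$. So their total rate is at most $\kappa=O(\delta r^2)$.

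Let $N_k(\tau)$ count the sequences $e_0,\ldots,e_k$ present at time $\tau$ in which $e_0$ is a release and each later event is a child of the one before. Each such sequence is extended at rate at most $\kappa$. Hence $N_0=n$ and
\[
\mathbb E N_{k}(\tau)\le\kappa\int_0^\tau \mathbb E N_{k-1}(\tau')\,d\tau',
\qquad\text{so}\qquad
\mathbb E N_k(\tau)\le n\,\frac{(\kappa\tau)^k}{k!}.
\]
For $\tau=2t$ and $k\ge 6\kappa\tau+\log_2n+2$ this is at most $1/4$. By Markov's inequality the target is reached by time $2t$ with probability at least $1/2$. So some trajectory reaches it with height at most $k$.
\end{proof}

\section{The light cone lemma}\label{sec:cone}

Fix a trajectory whose order has height at most $T$, and put $\rho=(R+1)T$. An event $e$ \emph{touches} the monomers of $S(e)$.

\begin{lem}[Light cone]\label{lem:cone}
Let $I$ be an ideal and let $u$ be a monomer of $C(I)$.
\begin{enumerate}
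\item[(a)] If an event outside $I$ touches $u$, then in $C(I)$ the monomer $u$ is within distance $\rho$ of $S^-(e)$ for some $e$ enabled at $I$.
\item[(b)] If an event in $I$ touches $u$, then in $C(I)$ the monomer $u$ is within distance $\rho$ of $S^+(e)$ for some $e$ maximal in $I$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The events that touch $u$ form a chain. Let $f$ be the first one outside $I$, and let $X=\dn f\setminus I$. Starting from $C(I)$, apply the events of $X$ one at a time. Among the enabled events of $X$, always choose one whose scope is \emph{farthest} from $u$ in bond distance. The event $f$ comes last, and no earlier one touches $u$.

Suppose $g$ is applied while another event $h\in X$ is enabled. Take a shortest bond path from $u$ to $S^-(h)$. Its last monomer is outside $S(g)$ by (P1). Its other monomers are nearer to $u$ in bond distance than $S^-(g)$ is, so they are outside $S(g)$ too. The path therefore keeps its shape when $g$ is applied. So does $S^-(h)$, since $h$ stays ready. It follows that the grid distance $d(h)$ from $u$ to $S^-(h)$ is constant for as long as $h$ is enabled.

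Suppose $h$ becomes enabled when $a$ is applied. Then $a<h$. The sets $S^-(a)$ and $S^+(a)$ share a monomer, because the assembly is connected and $u\notin S(a)$. That monomer moves by at most 1 relative to $u$. So (P3) gives $d(a)\le d(h)+R+1$. Start from $d(f)=0$ and follow these steps backwards. After fewer than $T$ steps we reach an event $e$ enabled at $I$, and $d(e)\le\rho$.

(b) Reverse the argument. Let $f$ be the last event of $I$ that touches $u$, and let $X=\up f\cap I$. Remove the events of $X-f$ from $I$ one at a time. Always choose a maximal event $g\in X$ with $S^+(g)$ farthest from $u$ in bond distance. For any other maximal $h\in X$, a shortest bond path from $u$ to $S^+(h)$ avoids $S(g)$. Also $S^+(h)$ appears with its recorded shape whenever $h$ is maximal. So the distance $d(h)$ from $u$ to $S^+(h)$ is constant while $h$ is maximal. If removing $h$ makes $a$ maximal, then (P3) gives $d(h)\le d(a)+R+1$. Following these steps upwards from $d(f)=0$ leads to an event that is maximal in $I$.
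\end{proof}

\section{Lower bounds for assembly}\label{sec:shapes}

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
Let $t$ be the expected time. Take a trajectory from Lemma~\ref{lem:height} and put $d=2\rho+R$. Then $d=O(t+1)$, so it suffices to show that $d=\Omega(k)$.

(b) Let $f$ be the event that first produces $\mathsf{done}$. The reachable configuration $C(\dn f)$ contains that state, and $\dn f$ touches all of its monomers. The only maximal event is $f$, so the diameter is at most $d$ by Lemma~\ref{lem:cone}(b). Hence $d\ge k$.

(a) Append the retirements, which adds at most 1 to the height. Assume $k>d+1$. Let the \emph{weight} of an event $e$ be the number of block monomers whose retirement is in $\up e$. The single release has weight $k^2$. Pass repeatedly to a heaviest child, and stop at the first event $e$ of weight at most $k^2/2$. Its weight is at least $k^2/(2K)$.

Let $I$ be the complement of $\up e$, so that only $e$ is enabled at $I$. Call a monomer \emph{retired} if its retirement is in $I$. Every other monomer of $C(I)$ is later deleted or retired. By Lemma~\ref{lem:cone}(a), the unretired monomers of $C(I)$ form a set of diameter at most $d$.

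Let $Y$ be a connected component of the retired monomers in the grid graph of the block. Let $\partial Y$ be its set of unretired neighbours in that graph, which is nonempty. A retired monomer already has its final bonds, with their final directions. So $Y\cup\partial Y$ is present in $C(I)$, with the same shape as in the block. Hence $\partial Y$ lies in a sub-block $Z$ of side $d+1$. The complement of $Z$ in the block is connected and avoids $\partial Y$, so it is either contained in $Y$ or disjoint from $Y$.

If the first alternative holds for some $Y$, then $Z$ contains all unretired block monomers, and $(d+1)^2\ge k^2/(2K)$. Otherwise every $Y$ lies within distance $2d$ of its boundary. Then at least $k^2/2$ retired monomers lie in a disc of radius $3d$ in $C(I)$. In both cases $d=\Omega(k)$.
\end{proof}

\section{Lower bounds for computation}\label{sec:lower}

Consider a synchronization-free rule set that decides $L$ in expected time $t$. On an input of length $n$, fix a trajectory to the answer of height $T=O(t(n)+\log n+1)$. Number the input monomers $1,\ldots,n$ from the left, and put $\lambda=2\rho+R$. Unreleased input monomers are untouched, so they keep their original bonds. We call all other monomers \emph{active}.

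\begin{lem}[No large gaps]\label{lem:gap}
If an event $f$ lies above the releases of $p<q$, and above no release between them, then $q-p\le\lambda$.
\end{lem}

\begin{proof}
Assume $q>p+1$. In $C(\dn f)$ the monomers between $p$ and $q$ are unreleased, so $p,\ldots,q$ still form a straight line. By Lemma~\ref{lem:cone}(b), both ends are within distance $\rho$ of $S^+(f)$.
\end{proof}

\begin{lem}[Compression]\label{lem:compress}
Let $I$ be an ideal whose released monomers form an interval $[i,j]$. If at most $m$ events other than releases are enabled at $I$, then $C(I)$ has $O((m+1)\rho^2)$ active monomers.
\end{lem}

\begin{proof}
Let $A$ consist of those $m$ events and the releases of the input monomers outside $[i,j]$ that are within $\lambda$ of it. Let $U=\bigcup_{a\in A}\up a$.

Every monomer except the final one is eventually deleted. So for all but at most one active monomer $u$ of $C(I)$, there is a first event $f\notin I$ that touches $u$. We claim that $f\in U$. Since $u$ is active, $f$ lies above an event of $I$, and hence above a release in $[i,j]$. It also lies above an event enabled at $I$. If $f\notin U$, that event is a release outside $[i-\lambda,j+\lambda]$, and $f$ lies above none of the $\lambda$ releases next to $[i,j]$ on that side. This contradicts Lemma~\ref{lem:gap}.

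Let $I'\supseteq I$ be the complement of $U$. By the claim, each such $u$ is present in $C(I')$ and is touched by an event outside $I'$. Every event enabled at $I'$ is in $A$. The monomers whose releases are in $A$ form at most two straight segments of length at most $\lambda$ in $C(I')$. By Lemma~\ref{lem:cone}(a), the monomers $u$ lie in $m+2$ discs of radius $O(\rho)$.
\end{proof}

\begin{lem}\label{lem:rows}
For $0<k<n$, the words $x$ of length $k$ define at most $2^{O((t(n)+\log n)^2)}$ different sets $\{y:|y|=n-k,\ xy\in L\}$.
\end{lem}

\begin{proof}
Fix any $y$ and consider the trajectory on $xy$. Let $I$ consist of the events that lie above no release in $y$. Only releases are enabled at $I$. By Lemma~\ref{lem:compress}, $C(I)$ consists of a connected configuration $F_x$ of $O(\rho^2)$ monomers, joined by one bond to the untouched line $y$. No monomer of $y$ has been an actor. So for every $y'$ of the same length, the same rule applications turn $xy'$ into $F_x$ joined to $y'$. Hence $F_x$, with its point of attachment, determines the answer on every $xy'$. Finally, there are $2^{O(N)}$ connected configurations of at most $N$ monomers with one marked, since each is described by a walk around a spanning tree that lists states and bonds.
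\end{proof}

\begin{problem}[Table look-up]\label{prob:table}
Input: a line $[x_1][x_2]\cdots[x_m]\langle a^ib^jc^{\,2m-i-j}\rangle$, where each row $x_k$ is in $\{0,1\}^m$, $0\le i,j<m$, and each symbol or bracket is one monomer. Its length is $n=\Theta(m^2)$.\\
Output: bit $j+1$ of row $x_{m-i}$.
\end{problem}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\textbf{Lower bounds.} For palindromes and $k=\lfloor n/2\rfloor$, all $2^k$ sets in Lemma~\ref{lem:rows} are different. So $t(n)=\Omega(\sqrt n)$. For table look-up, cut the input before the query. The proof of Lemma~\ref{lem:rows} then uses only well-formed inputs. Any two of the $2^{m^2}$ tables differ on some query, so the time is $\Omega(m)$.

\textbf{Construction.} We use tokens that advance one monomer at a time, with at most one on each monomer and no overtaking. The left bracket of each row repeatedly deletes the bit on its right, by the routine of Section~\ref{sec:example}, and sends it down its tooth as a token. At the bottom the token becomes a new monomer that stores the bit. When the row is used up, its two brackets are marked \emph{open}.

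The left bracket of the query deletes its symbols in the same way. It sends the $a$'s, the $b$'s and the first $c$ leftwards along the spine, where they enter only open brackets. The first $i$ rows each absorb one $a$ and let later tokens pass. The next row receives no $a$, and sends the remaining tokens down its tooth behind its own bits. The first $j$ monomers there each absorb one $b$. The next one receives the $c$ and sends its bit back to the query bracket.

Once the query has been used up and the bit has returned, a walker goes left along the spine, waiting for each row to be open. It sends a last token down each tooth, which then dissolves from the bottom up. The walker returns from the left end, deleting each cell once its tooth is gone, and leaves the answer.

\textbf{Time and range analysis.} The range is 2 by Lemma~\ref{lem:spine}. Each stream has $O(m)$ tokens on a path of length $O(m)$. Within a stream, the entry of token $p$ into position $q$ waits only for steps with a smaller value of $2p+q$. The rows work in parallel, and the walker adds depth $O(m)$. So the depth is $O(m)$, and there are $O(m^3)$ actions. Lemma~\ref{lem:time} gives expected time $O(m)$.
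\end{proof}

For range $r$ and $q$ states, the count in Lemma~\ref{lem:rows} is $2^{O(\rho^2\log q)}$ with $\rho=O(\delta r^3t+r\log n)$. So the lower bounds lose only polylogarithmic factors if the rule set may depend on $n$ and $r$, $\delta$ and $q$ are polylogarithmic.

\section{Characterising synchronization-free computation}\label{sec:char}

We now prove the two directions of Theorem~\ref{thm:char}. Its last sentence follows from the first. A language in PSPACE can use each word as its own summary. Conversely, merging polynomial-size summaries from left to right decides a language in polynomial space.

\subsection{From nubots to summaries}

We keep the setting of Section~\ref{sec:lower}. A fast trajectory may use exponentially many monomers. We first reschedule it to use few.

\begin{lem}[Sweep]\label{lem:sweep}
There is $B_0=O(T^3)$ such that the following holds whenever $0\le2\ell<n$. The events that lie above none of the first $\ell$ or last $\ell$ releases can be scheduled so that releases happen from left to right and there are never more than $B_0$ active monomers.
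\end{lem}

\begin{proof}
Keep the enabled events other than releases on a stack. Apply the top one, or apply the next permitted release if the stack is empty. Then push the newly enabled events as one group. A group has at most $K$ members. The events that pushed the groups now on the stack form a chain, so there are at most $T$ groups. Apply Lemma~\ref{lem:compress} with $m=KT$.
\end{proof}

\paragraph{Fragments.}
A \emph{fragment} $F$ is a connected configuration with two marked monomers, its left and right \emph{ports}, which may coincide. Let $xFy$ be $F$ with the input line $x$ attached on the left of the left port and $y$ on the right of the right port. The \emph{rays} of $F$ are the two infinite half-lines of sites on which $x$ and $y$ would lie. We allow two operations.
\begin{itemize}
\item \emph{Append} an input monomer to the right port, and make it the new right port.
\item \emph{Apply} an event that is applicable in $F$, touches neither port, and does not probe a site on a ray.
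\end{itemize}
Write $w\Rightarrow_BF$ if these operations produce $F$ from the first letter of $w$, appending the other letters in order and never exceeding $B$ monomers.

If $w\Rightarrow_BF$, then $xFy$ is reachable from the input $xwy$ for all $x$ and $y$. This follows by induction on the operations. An applied event has the same scope in $xFy$ as in $F$, so it is ready there, and any site it probes is empty. Write $v\equiv w$ if $xvy$ and $xwy$ have the same answer for all $x,y$. We conclude that two words that produce a common fragment are equivalent.

Every word $w$ of length $n$ produces a fragment with $B=O(T^3)$. To see this, put $\ell=B_0+2$. If $n\le2\ell$, just append all the letters. Otherwise follow the schedule of Lemma~\ref{lem:sweep}, appending one letter ahead of the releases, and append the remaining letters at the end. The ports are never touched. The active monomers are connected, and they include the first and the latest released monomers, which are bonded to untouched ones. So every probed site is within distance $B_0$ of both. In the trajectory on $w$, all ray sites that close are occupied by unreleased monomers, so none is probed. Each event is therefore an allowed operation.

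Fix a non-decreasing bound $B(n)=t(n)^{O(1)}$, at least $B_0$, that suffices for all words of length $n$.

\paragraph{Merging.}
A summary is a length and a fragment. The summary of one letter is the length 1 and its monomer. We maintain this invariant: each summary of $w$ is a pair $(|w|,F)$, where $v\Rightarrow_{B(|w|)}F$ for some $v\equiv w$ of length $|w|$.

Given $(m,F)$ and $(m',F')$, the machine Merge tries $B=1,2,3,\ldots$. It outputs $(m+m',F'')$ for the first $F''$ such that some words $v,v'$ of lengths $m,m'$ satisfy
\[
v\Rightarrow_BF,\qquad v'\Rightarrow_BF',\qquad vv'\Rightarrow_BF''.
\]
This condition can be checked in nondeterministic space $B^{O(1)}+O(\log(m+m'))$, by guessing the letters one at a time and following the three derivations together. Savitch's theorem~\cite{savitch} makes the check deterministic at the cost of squaring the space. By the invariant, the search succeeds by $B=B(m+m')$. The words $v$ and $v'$ are equivalent to the two words being summarised, since they produce $F$ and $F'$. Equivalence is preserved by concatenation, so the invariant is maintained.

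\paragraph{Answering.}
Given $(n,F)$, the machine Answer also tries $B=1,2,3,\ldots$. It looks for a word $v$ of length $n$ with $v\Rightarrow_BF$, together with a trajectory from $v$ to an answer that releases from left to right and never has more than $B$ active monomers. To guess this trajectory it stores only the active monomers and the length and position of the unreleased line. That suffices, because an event can be checked from its scope and the site it probes. Lemma~\ref{lem:sweep} with $\ell=0$ shows that the search succeeds by $B=B(n)$. The answer found is correct for $v$, and so for the equivalent word being summarised. By Savitch's theorem the space is again $t(n)^{O(1)}$. So $L$ has summaries of size $t^{O(1)}$.

\subsection{From summaries to nubots}

Let $L$ have summaries of size $s=t^{O(1)}$. A \emph{process} is an interval of spine cells that runs a one-head Turing machine. It inserts and deletes cells only between its two end cells, so it does not disturb its bonds to other processes. One machine step takes $O(1)$ actions.

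\paragraph{Initialization.}
Each input monomer first tests whether it has a left and a right neighbour. When it and its right neighbour, if any, have finished these tests, it inserts a few cells on its right. It thereby becomes a process holding $\sigma_0$ or $\sigma_1$, which knows whether it is leftmost or rightmost.

\paragraph{Fast evaluation of Merge and Answer.}
A process evaluates a quantified Boolean formula as follows. Inside its own interval it writes two child processes, one for each value of the outermost variable. It starts the right child, then the left child, and waits just left of them. A child works recursively, displays its value on its left end cell, and halts. When the left child has halted, the parent crosses its cells and waits for the right child. It then combines the values and erases both. A formula of length $q$ takes depth $q^{O(1)}$ and $2^{O(q)}$ actions.

Given an input and a bound $S$ in unary, one can write in polynomial time a quantified Boolean formula stating that a fixed Turing machine accepts within space $S$~\cite{sm}. To run Merge or Answer, a process uses such formulas for $S=1,2,3,\ldots$ until it finds a bound within which the machine halts. It then uses them to obtain each output symbol. The depth is $s(n)^{O(1)}$, and the process need not know $n$.

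\paragraph{Pairing.}
The processes work in rounds. In each round a process flips a fair coin using two competing rules, except that the leftmost always takes heads and the rightmost takes tails. It posts the coin and the round number modulo~3 on both of its end cells, each of which keeps its last two posts. It then reads this round's post on the facing end cell of each neighbour, waiting if necessary.

Wherever heads is immediately left of tails, the tails process halts at its left end after reading its posts. The heads process waits for this, takes over its cells, and merges the two summaries. No post is lost. An end cell receives post $k+2$ only after post $k+1$ has been read from the facing cell, and that post is made only after post $k$ has been read from the first cell.

A process that is both leftmost and rightmost runs Answer, deletes all of its cells but one, and enters the answer state.

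\paragraph{Correctness, time and range analysis.}
Every round has a place where heads is followed by tails. So every trajectory halts, and Definition~\ref{def:summary} makes the answer correct for any order of merges. The rule set is finite, and it has range~2 by Lemma~\ref{lem:spine}.

Each boundary between processes disappears with probability at least $1/4$ in each round. So the number $Z$ of rounds has expectation $O(\log n)$. The coin values are independent of the delays. Once they are fixed, the computation has the form required by Lemma~\ref{lem:time}, with depth $Z\,s(n)^{O(1)}$ and at most $nZ\,2^{s(n)^{O(1)}}$ actions. The expected time is therefore $s(n)^{O(1)}\log n=t(n)^{O(1)}$. This completes the proof of Theorem~\ref{thm:char}. \qed

\end{document}
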